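# How Many Dimensions Does a Symbol Embedding Need for the Tree Edit Distance?

Claude

*Autonomous unpublished manuscript*

## 1 Three Strings Can Force Dimension $\Omega(\log\log n)$

A *symbol embedding* is a map $a:\mathcal X\to\mathbb R^V$, extended to the gap symbol by $a(-)=0$. It induces the costs $\|a(x)-a(y)\|$ and an edit distance $d_a$ on ordered trees. The *mass* $\|\bar x\|_a=\sum_i\|a(x_i)\|$ of a tree is its distance to the empty forest.

Paaßen (2018, Theorem 4) reproduces the unit-cost distance $d_1$ with a simplex in $|\mathcal X|$ dimensions, and Paaßen et al. (2018) also shorten pre-trained word vectors by a linear map. We determine how far the dimension can be lowered in both situations. The table concerns a fixed number (at least three) of trees with at most $n$ nodes. Their distances must be kept up to a fixed small fraction of their masses.

| Costs to reproduce | Johnson–Lindenstrauss | Our lower bound | Our upper bound |
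|---|---|---|---|
| unit costs, by any embedding | $O(\log n)$ | $\Omega(\log\log n)$ | $O(\log\log n)$ |
| Euclidean costs, by a linear map | $O(\log n)$ | $\Omega(\sqrt{\log n}/\log\log n)$ | $O(\sqrt{\log n}\,(\log\log n)^3)$ |

We use the following standard facts (Zhang and Shasha 1989). The distance $d_a$ is a pseudo-metric and equals the least cost of a *mapping*, which replaces matched nodes and deletes or inserts all others. The set of mappings does not depend on the costs. Each mapping is a *monotone matching* of pre-order positions: its pairs satisfy $i<i'\iff j<j'$. Strings are trees without branching, and for them every monotone matching is a mapping. Throughout, $C$ denotes absolute constants.

**Theorem 1.** *For every $V\ge1$ and $0<\varepsilon\le\frac12$ there are strings $\bar x,\bar y$ of equal length $n\le\exp(\varepsilon^{-CV})$ such that $d_1(\bar x,\bar y)\ge n/3$, whereas every embedding $a$ into $\mathbb R^V$ satisfies*
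$$d_a(\bar x,\bar y)\le\varepsilon\|\bar x\|_a .$$
*Further, for every integer $K\ge2$ there are strings $\bar x',\bar y',\bar z'$ of length at most $\exp(K^{CV})$ such that*
$$d_1(\bar x',\bar y')\ge K\,d_1(\bar x',\bar z')>0,\qquad\text{but}\qquad d_a(\bar x',\bar y')\le d_a(\bar x',\bar z')/K$$
*for every embedding $a$ into $\mathbb R^V$.*

*Proof.* **Step 1: a word that is close to all its relabelings.** For $U\ge2$ and $0<\delta\le\frac12$ we construct a word $w$ over $U$ equally frequent letters such that
$$\log|w|\le CU^2\log^2(U/\delta),\qquad d_1(w,\pi w)\le\delta|w|\ \text{ for every permutation }\pi\text{ of the letters}.\tag{1}$$

Let $B=\binom U2$ and $M=\lceil2U/\delta\rceil$. Let $\Delta(w)\le1$ be the maximum of $d_1(w,\sigma w)/|w|$ over transpositions $\sigma$. We start with a list of all letters and repeatedly replace $w$ by the concatenation, over all transpositions $\tau$,
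$$w'=\prod_\tau\big(w\;(\tau w)\big)^M .$$

Fix a transposition $\sigma$ and compare $w'$ with $\sigma w'$ factor by factor. For $\tau=\sigma$ we delete the first copy of $w$ and append one at the end, at cost $2|w|$. For $\tau\ne\sigma$ we align corresponding blocks. Each block costs at most $\Delta(w)|w|$, because $d_1(\tau w,\sigma\tau w)=d_1(w,\tau\sigma\tau w)$ and $\tau\sigma\tau$ is a transposition. Since $|w'|=2MB|w|$, we obtain
$$\Delta(w')\le\Big(1-\frac1B\Big)\Delta(w)+\frac1{MB}.$$
After $\lceil B\ln M\rceil$ rounds we have $\Delta\le2/M\le\delta/U$. Every permutation is a product of fewer than $U$ transpositions, so the triangle inequality gives (1).

**Step 2: the strings.** Put $\gamma=\varepsilon/8$ and $k=(5/\gamma^2)^V$. Let $q$ be the least power of two with $\sqrt q\ge k/\gamma^2$, and let $H$ be a $q\times q$ Hadamard matrix. The alphabet consists of $\mathtt b_1,\dots,\mathtt b_q,\mathtt c_1,\dots,\mathtt c_q$ and $\#$. For $e=(u,v)\in[q]^2$ we define
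$$(\varphi(e),\psi(e))=\begin{cases}(\mathtt b_u\mathtt c_v\#,\ \mathtt c_v\mathtt b_u\#)&\text{if }H_{uv}=1,\\(\mathtt c_v\mathtt b_u\#,\ \mathtt b_u\mathtt c_v\#)&\text{if }H_{uv}=-1.\end{cases}$$
Take $w$ from (1) over the letters $[q]^2$ with $\delta=\gamma/q$, and set $\bar x=\varphi(w)$ and $\bar y=\psi(w)$. As $q\le\varepsilon^{-CV}$, the length $n=3|w|$ obeys the claimed bound.

The first two letters of a block $\varphi(e)$ never occur consecutively, in that order, in $\bar y$. Every mapping must therefore edit one of them or insert between them. Hence $d_1(\bar x,\bar y)\ge n/3$.

**Step 3: every embedding collapses them.** Fix $a$ and put
$$\mu=\frac{\|\bar x\|_a}{|w|}=\frac1q\sum_u\|a(\mathtt b_u)\|+\frac1q\sum_v\|a(\mathtt c_v)\|+\|a(\#)\|.$$
We may assume $\mu>0$. Call a letter $\mathtt b_u$ or $\mathtt c_v$ *heavy* if its norm exceeds $\mu/\gamma$. There are at most $\gamma q$ heavy letters.

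By the usual volume argument, the ball of radius $\mu/\gamma$ splits into at most $k$ cells of diameter at most $\gamma\mu$. These cells partition the non-heavy indices $u$ into classes $S$ and the non-heavy indices $v$ into classes $T$.

Within each rectangle $S\times T$ we pair off as many $+1$ entries of $H$ with $-1$ entries as possible. Since $H$ has operator norm $\sqrt q$, the number of leftover entries in these rectangles is
$$\sum_{S,T}\Big|\sum_{S\times T}H_{uv}\Big|\le\sum_{S,T}\sqrt{q|S||T|}\le kq^{3/2}\le\gamma^2q^2.$$

Let $\pi$ exchange paired entries and fix all others. For a fixed point $e=(u,v)$, moving one letter past the other gives
$$d_a(\varphi(e),\psi(e))\le2\min\{\|a(\mathtt b_u)\|,\|a(\mathtt c_v)\|\}.$$
We now bound $d_a(\varphi(\pi e),\psi(e))$ in three cases.

- A paired entry costs at most $2\gamma\mu$, since both blocks visit the same cells in the same order.
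- A leftover entry costs at most $2\mu/\gamma$.
- The entire row or column of a heavy letter costs at most $2q\mu$.

Each case contributes at most $2\gamma\mu q^2$ to the sum over $e$. All letters of $w$ are equally frequent, so $d_a(\varphi(\pi w),\psi(w))\le6\gamma\mu|w|$.

Each block has mass at most $q\mu$, so (1) also gives
$$d_a(\varphi(w),\varphi(\pi w))\le2q\mu\cdot\delta|w|=2\gamma\mu|w|.$$
Adding the two bounds yields $d_a(\bar x,\bar y)\le\varepsilon\|\bar x\|_a$.

For the last claim, take $\varepsilon=1/(3K^2)$ and the repetitions $\bar x'=\bar x^{3K}$, $\bar y'=\bar y^{3K}$, $\bar z'=\bar x^{3K-1}$. The argument of Step 2 gives $d_1(\bar x',\bar y')\ge Kn=Kd_1(\bar x',\bar z')$. On the other hand, $d_a(\bar x',\bar y')\le\|\bar x\|_a/K$, while $d_a(\bar x',\bar z')\ge\|\bar x'\|_a-\|\bar z'\|_a=\|\bar x\|_a$. ∎

**Remark:** The embedding may depend on the strings, so the bound applies to every learning method. The dimension lower bounds of Alon (2003) and of Larsen and Nelson (2017) grow with the number of objects whose distances are preserved, and give only a constant for three objects. Bhattacharya et al. (2024) preserve normalized edit distances over an alphabet of constant size, but they replace each symbol by a whole string.

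The existence of a word as in Step 1 also follows from Best and Peres (2025), who show that the length-$n$ words of a primitive substitution have edit diameter $o(n)$. One applies this to the substitution that sends a permutation $g$ to the list of all products $gh$. The length bound in (1) is what makes Theorem 1 tight.

## 2 Dimension $O(\log\log n)$ Suffices for Unit Costs

A *dyadic interval of level $s$* is a set $\{k2^s+1,\dots,(k+1)2^s\}$. We write $I_s(i)$ for the one containing position $i$ of a first sequence, and $J_s(j)$ for the one containing position $j$ of a second.

**Theorem 2.** *Consider $m\ge2$ trees with at most $n\ge4$ nodes each, and let $0<\varepsilon\le\frac12$. There is an embedding $a$ by unit vectors, in dimension $O(\varepsilon^{-2}\log(m\log(n)/\varepsilon))$, such that all pairs of these trees satisfy*
$$|d_a(\bar x,\bar y)-d_1(\bar x,\bar y)|\le\varepsilon(|\bar x|+|\bar y|).$$
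*A random embedding, drawn without seeing the trees, succeeds with probability at least $\frac12$.*

*Proof.* Put
$$L=\lceil\log_2n\rceil,\quad\tau=\ln(48m^2n^2),\quad R=32\tau L/\varepsilon,\quad V=\lceil2\varepsilon^{-2}\ln(8m^2R^2)\rceil.$$
Draw independent uniform vectors $\xi_x\in\{\pm V^{-1/2}\}^V$ and set $a(x)=(\xi_x,1)/\sqrt2$. Insertions and deletions cost exactly $1$, and a replacement costs $\sqrt{1-\langle\xi_x,\xi_y\rangle}$.

Call a pair $x\ne y$ *bad* if $|\langle\xi_x,\xi_y\rangle|>\varepsilon$. By Hoeffding's inequality this has probability at most $p=1/(4m^2R^2)$, even conditioned on $\xi_y$. The cost of a bad pair is wrong by at most $1$, and that of any other pair by at most $\varepsilon$. It therefore suffices to show that no monotone matching contains more than $\frac\varepsilon2(|\bar x|+|\bar y|)$ bad pairs.

For each pair of trees, pad the two pre-order sequences with unmatched blanks to the least common power of two $N$. A symbol is *frequent* in an interval $I$ if it fills more than $|I|/R$ positions. Fewer than $R$ symbols are frequent in any interval. With probability at least $1-m^2R^2p=\frac34$, there is no bad pair among the symbols that are frequent in at least one whole tree.

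Now fix dyadic intervals $I,J$ of the same level $s\ge1$. Let $T$ be the set of symbols that are frequent in a half of $J$, so $|T|<2R$. Let $W(I,J)$ count the positions of $I$ whose symbol is not frequent in $I$ and forms a bad pair with a member of $T$.

Reveal the vectors $\xi_x$ one at a time, starting with $T$. Let $\chi_x$ indicate that $x$ forms a bad pair with an earlier member of $T$. Given the past, this has probability at most $2Rp$. For each symbol $x$ that is not frequent in $I$, let $\omega_x\le1$ be $R/|I|$ times its number of occurrences in $I$. Then $\sum_x\omega_x\le R$, and
$$\mathbb E\exp\Big(\sum_x\omega_x\chi_x\Big)\le\prod_x(1+4Rp\,\omega_x)\le\exp(4R^2p)\le e.$$
So $\sum_x\omega_x\chi_x\le\tau$, except with probability $e^{1-\tau}$.

We apply this to one order of $T$ and to its reverse. Every symbol counted by $W(I,J)$ is flagged in one of the two orders, which gives $W(I,J)\le2\tau|I|/R$. There are at most $4m^2n^2$ choices of an ordered pair of trees, intervals and order. All these bounds thus hold together with probability at least $\frac34$.

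Assume both events. Let $s(i)\ge1$ be the first level at which $x_i$ is not frequent in $I_s(i)$, or $\infty$ if there is none. Define $t(j)$ likewise for $y_j$. For a bad pair $(i,j)$, the first event shows that one of these levels is finite.

If $s=s(i)\le t(j)$, then $y_j$ is frequent in $J_{s-1}(j)$, so $i$ is counted by $W(I_s(i),J_s(j))$. A monotone matching meets at most $2N/2^s$ boxes $I\times J$ of level $s$. Summing over levels, and over the two roles of the trees, bounds its number of bad pairs by
$$2L\cdot\frac{4\tau N}R=\frac{\varepsilon N}4\le\frac\varepsilon2(|\bar x|+|\bar y|).\qquad∎$$

**Remark:** The three strings of Theorem 1 with $K=2$ rule out this guarantee for $\varepsilon\le1/20$ in dimension $o(\log\log n)$. For fixed $m\ge3$ and such fixed $\varepsilon$, the optimal dimension is therefore $\Theta(\log\log n)$.

The best earlier bound we know is $O(\varepsilon^{-2}\log(mn))$, obtained by preserving every cost (Johnson and Lindenstrauss 1984). The same bound appears for dynamic time warping and the Fréchet distance in Psarros and Rohde (2022) and Ebbens, Lu and Munteanu (2026).

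## 3 Learned Linear Maps Need Dimension Almost $\sqrt{\log n}$

From here on the labels are themselves vectors. We write $d$ and $\|\bar x\|$ for the distance and mass under the identity embedding, and we apply maps to trees label by label.

**Theorem 3.** *For every $V\ge1$ and $0<\varepsilon\le\frac12$ there are strings $\bar x,\bar y$ of $n$ unit vectors each, with $\log n\le C\varepsilon^{-4}V^2\log^2(V/\varepsilon)$, such that $d(\bar x,\bar y)=n$, whereas every linear map $\Omega$ into $\mathbb R^V$ satisfies*
$$d(\Omega\bar x,\Omega\bar y)\le\varepsilon\|\Omega\bar x\|.$$

*Proof.* Let $R$ be the least power of two with $R\ge54^2V/\varepsilon^2$, and put $\delta=1/(6R)$.

**Step 1: a word that is close to all its rotations.** We construct a word $w$ of unit vectors in $\mathbb R^R$ such that
$$\log|w|\le CR^2\log^2R,\qquad d(w,gw)\le\delta|w|\ \text{ for all }g\in SO(R).\tag{2}$$

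Say that $w$ has *type* $(\alpha,\beta)$ if $d(w,gw)\le(\alpha\|g-\mathrm{Id}\|_F+\beta)|w|$ for all rotations with $\|g-\mathrm{Id}\|_F\le1$. We start with a single unit vector, which has type $(1,0)$. For $p<q$, let $r_{pq}(t)$ rotate the $p$-th coordinate axis towards the $q$-th by the angle $t$. One round replaces $w$ by
$$w'=\prod_{p<q}\ \prod_{k=0}^{M^2-1}r_{pq}(k/M)\,w,$$
where $M$ is chosen below.

Fix $g$ with $\|g-\mathrm{Id}\|_F\le1$ and put $\theta_{pq}=(g_{qp}-g_{pq})/2\in[-1,1]$. The eigenvalues $e^{i\phi}$ of $g$ have $|\phi|\le\pi/3$, and hence $\sin^2\phi\ge\frac34|e^{i\phi}-1|^2$. It follows that
$$\sum_{p<q}\theta_{pq}^2=\tfrac12\big\|\tfrac12(g-g^T)\big\|_F^2\ge\tfrac38\|g-\mathrm{Id}\|_F^2.$$
For $t$ between $0$ and $\theta_{pq}$, the bound $|\sin t|\ge\frac56|t|$ gives
$$\|g-r_{pq}(t)\|_F^2-\|g-\mathrm{Id}\|_F^2=2(1-\cos t)(g_{pp}+g_{qq})-4\theta_{pq}\sin t\le-\tfrac43t^2.\tag{3}$$
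Thus the average of $\|g-r_{pq}(\theta_{pq})\|_F$ over all planes is at most $(1-\frac1{2R^2})\|g-\mathrm{Id}\|_F$.

In the part of $w'$ belonging to $(p,q)$, let $l$ be $M\theta_{pq}$ rounded towards zero. We align block $k$ of $w'$ with block $k-l$ of $gw'$. This costs $d(w,hw)$, where $h$ is conjugate to $g\,r_{pq}(-l/M)$. We have $\|h-\mathrm{Id}\|_F=\|g-r_{pq}(l/M)\|_F$. This is at most $1$ by (3), and also at most $\|g-r_{pq}(\theta_{pq})\|_F+2/M$. The unaligned blocks, at most $2M$ of them, cost $|w|$ each.

Consequently, a round turns type $(\alpha,\beta)$ with $\alpha\le1$ into type
$$\Big(\big(1-\tfrac1{2R^2}\big)\alpha,\ \beta+\tfrac4M\Big).$$
We run $t_0=\lceil2R^2\ln(8R/\delta)\rceil$ rounds with $M=\lceil32Rt_0/\delta\rceil$, after which $\alpha,\beta\le\delta/(8R)$. Dividing its angles by $4R$ writes any rotation as $h^{4R}$ with $\|h-\mathrm{Id}\|_F\le1$. The triangle inequality and $|w|\le(RM)^{2t_0}$ now give (2).

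**Step 2: affine images.** For $F(u)=Bu+b$, put $\nu(F)=\|B\|_F/\sqrt R+\|b\|$. Applying $F$ multiplies the cost of any edit on unit vectors by at most $\sqrt R\,\nu(F)$. Hence
$$d(Fw,Fgw)\le\frac{\nu(F)}{6\sqrt R}|w|.\tag{4}$$

Let $u$ be uniform on the unit sphere. Then $\mathbb E\|Bu\|^2=\|B\|_F^2/R$ and $\mathbb E\|Bu\|^4\le3\|B\|_F^4/R^2$, so Hölder's inequality gives $\mathbb E\|Bu\|\ge\|B\|_F/\sqrt{3R}$. By symmetry of $u$, we also have $\mathbb E\|F(u)\|\ge\max\{\|b\|,\mathbb E\|Bu\|\}$. Therefore $\nu(F)/3\le\mathbb E\|F(u)\|\le\nu(F)$.

The masses of two strings differ by at most their distance. Averaging (4) over a uniformly random $g$ thus yields
$$\tfrac16\nu(F)|w|\le\|Fw\|\le2\nu(F)|w|.\tag{5}$$

**Step 3: the strings.** Consider the $2R\times2R$ tensor products of the matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
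that use the last factor an even number of times. Omitting the identity leaves matrices $\Gamma_1,\dots,\Gamma_K$ with $K=R(2R+1)-1\ge2R^2$. They are symmetric, orthogonal, traceless and mutually orthogonal in the Frobenius inner product.

Let the columns of $S_k,S'_k\in\mathbb R^{2R\times R}$ be orthonormal bases of the $+1$ and $-1$ eigenspaces of $\Gamma_k$. With the standard basis $e_1,\dots,e_K$ of $\mathbb R^K$, define
$$F_k(u)=\frac{(S_ku,e_k)}{\sqrt2},\quad F'_k(u)=\frac{(S'_ku,e_k)}{\sqrt2},\quad\bar x=\prod_kF_kw,\quad\bar y=\prod_kF'_kw.$$
Every label of $\bar x$ has distance at least $1$ from every label of $\bar y$, with equality at equal positions. So $d(\bar x,\bar y)=n=K|w|$, and the length bound follows from (2).

**Step 4: every linear map collapses them.** Write $\Omega(v,e_k)/\sqrt2=Bv+b_k$. Factor $B=TQ$, where $Q\in\mathbb R^{V\times2R}$ has orthonormal rows, and put $N_k=Q\Gamma_kQ^T$. Polar decomposition gives
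$$QS_k=\Big(\frac{\mathrm{Id}+N_k}2\Big)^{1/2}O_k,\qquad QS'_k=\Big(\frac{\mathrm{Id}-N_k}2\Big)^{1/2}O'_k,$$
where $O_k,O_k'\in\mathbb R^{V\times R}$ have orthonormal rows. As $V<R$, some $g_k\in SO(R)$ satisfies $O'_kg_k=O_k$. Since $|\sqrt{(1+t)/2}-\sqrt{(1-t)/2}|\le|t|$ on $[-1,1]$, we obtain
$$\|BS_k-BS'_kg_k\|_F\le\|TN_k\|_F=\|B\Gamma_kQ^T\|_F.$$

Bessel's inequality, applied to each pair of a row of $B$ and a row of $Q$, gives $\sum_k\|B\Gamma_kQ^T\|_F^2\le2RV\|B\|_F^2$. So the average of $\|BS_k-BS'_kg_k\|_F$ over $k$ is at most $\sqrt{V/R}\,\|B\|_F$.

Put $\nu_k=\|B\|_F/\sqrt R+\|b_k\|$, and note that $\nu(\Omega F_k')\le\nu_k\le\nu(\Omega F_k)+\nu(\Omega F'_k)$. We edit $\Omega F_kw$ into $\Omega F'_kg_kw$ position by position, which costs the mass of $(BS_k-BS'_kg_k)w$. We then edit the result into $\Omega F'_kw$. By (4) and (5),
$$d(\Omega\bar x,\Omega\bar y)\le3\sqrt{V/R}\,|w|\sum_k\nu_k\le18\sqrt{V/R}\,\big(\|\Omega\bar x\|+\|\Omega\bar y\|\big).$$
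Finally, $18\sqrt{V/R}\le\varepsilon/3$ and $\|\Omega\bar y\|\le\|\Omega\bar x\|+d(\Omega\bar x,\Omega\bar y)$. Rearranging proves the claim. ∎

**Remark:** Repeating the strings as in Theorem 1 gives three strings whose nearest-neighbor relation is lost under every linear map into $o(\sqrt{\log n}/\log\log n)$ dimensions. This includes principal component analysis and learned maps. Driemel and Krivošija (2018) give lower bounds for projecting curves onto a random line under the Fréchet distance and dynamic time warping.

## 4 A Random Projection Almost Attains This Dimension

**Theorem 4.** *Let $\bar x,\bar y$ be trees with at most $n\ge4$ nodes and arbitrary vector labels. Let $G$ have $V$ rows and independent $\mathcal N(0,1/V)$ entries. With $L=\lceil\log_2n\rceil$ and $\kappa=\lceil\log_2(2LV)\rceil$,*
$$\mathbb E\,|d(G\bar x,G\bar y)-d(\bar x,\bar y)|\le C\Big(\frac{\kappa^3\sqrt L}V\Big)^{1/4}(\|\bar x\|+\|\bar y\|).$$
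*In particular, dimension $O(\varepsilon^{-4}\sqrt{\log n}\,\log^3(\log(n)/\varepsilon))$ suffices for expected error $\varepsilon(\|\bar x\|+\|\bar y\|)$.*

*Proof.* In Steps 1–4, let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be sequences in Euclidean unit balls, where $N=2^\ell$ and $1\le\ell\le L$. Put $R=\lceil\sqrt L\rceil$.

**Step 1: splitting a sequence into scales.** Set $x_i^0=x_i$ and $S_i^0=0$. For $s=1,\dots,\ell$ and each dyadic interval $I$ of level $s$, define
$$\Sigma_I=\frac1{|I|}\sum_{i\in I}x_i^{s-1}(x_i^{s-1})^T,\qquad\Psi_I=\frac1{|I|}\sum_{i\in I}\big(\exp(RS_i^{s-1})-\mathrm{Id}\big).$$
Let $P_I$ project onto the range of $\Sigma_I$, and fix an orthonormal eigenbasis of that range. Let $\Pi_I$ project onto the span of those basis vectors $u$ with $u^T\Sigma_Iu>1/R$ or $u^T\Psi_Iu>1$. For $i\in I$, put
$$x_i^s=\Pi_Ix_i^{s-1},\quad\delta_i^s=x_i^{s-1}-x_i^s,\quad D_I=(\mathrm{Id}-\Pi_I)\Sigma_I,\quad S_i^s=S_i^{s-1}+D_I.$$
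Then $D_I$ is the average of $\delta_i^s(\delta_i^s)^T$ over $I$. By Pythagoras, and because $\Pi_I$ commutes with $\Sigma_I$,
$$\sum_s\|\delta_i^s\|^2\le1,\qquad\sum_{i\in I}\delta_i^s(x_i^s)^T=0.\tag{6}$$

By construction, $0\preceq RD_I\preceq\mathrm{Id}$ and $\operatorname{tr}(\Psi_ID_I)\le\operatorname{tr}D_I$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices gives
$$\frac1{|I|}\sum_{i\in I}\operatorname{tr}\big(e^{RS_i^s}-\mathrm{Id}\big)\le\operatorname{tr}\big[(\mathrm{Id}+\Psi_I)(\mathrm{Id}+2RD_I)-\mathrm{Id}\big]\le\operatorname{tr}\Psi_I+4R\operatorname{tr}D_I.$$
By induction, the left side is at most $\frac{4R}{|I|}\sum_{i\in I}\sum_{t\le s}\|\delta_i^t\|^2\le4R$. In particular, $\operatorname{tr}\Psi_I\le4R$.

Together with $\operatorname{tr}\Sigma_I\le1$, this bounds the rank of $\Pi_I$ by $5R$. The range of $P_I$ is spanned by what the two halves of $I$ have kept, so its rank is at most $10R$. Write $S_i=S_i^\ell$. From (6), and from Jensen's inequality applied to the last display,
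$$\sum_i\operatorname{tr}S_i\le N,\qquad\sum_i\|S_i\|_{\rm op}\le N\,\frac{\ln(1+4R)}R.\tag{7}$$

We split $y$ in the same way, obtaining vectors $y_j^t$, differences $\eta_j^t$, and projections $P'_J,\Pi'_J$. In what follows, a level above $\ell$ is read as $\ell$.

**Step 2: a bound that does not depend on the matching.** Let $Z$ be a matrix of independent standard Gaussians that maps the space of the $x_i$ to that of the $y_j$. We use a standard consequence of Gaussian concentration. If seminorms $f_1,\dots,f_k$ of a standard Gaussian vector satisfy $\mathbb Ef_r^2\le\alpha$ and $f_r(z)^2\le\beta\|z\|^2$, then
$$\mathbb E\max_rf_r^2\le C(\alpha+\beta\log(2k)).\tag{8}$$

For $J$ of level $s+\kappa$, let $m_{is}(J)$ be the maximum of $\|P'_{J'}Z\delta_i^s\|$ over dyadic $J'\subseteq J$ of level at least $\max\{1,s-\kappa\}$. There are at most $2^{2\kappa+1}$ such intervals, so (8) gives $\mathbb E\,m_{is}(J)^2\le C(R+\kappa)\|\delta_i^s\|^2$. Define
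$$Q_{ij}=\sum_{s=1}^\ell2^{-s}\sum_{i'\in I_s(i)}m_{i's}\big(J_{s+\kappa}(j)\big)^2,\qquad Y=\sum_i\max_jQ_{ij}.$$
Each $\sqrt{Q_{ij}}$ is a seminorm in $Z$, with
$$\mathbb EQ_{ij}\le C(R+\kappa)\operatorname{tr}S_i,\qquad Q_{ij}\le\operatorname{tr}(ZS_iZ^T)\le\|S_i\|_{\rm op}\|Z\|_F^2.$$
Hence (7) and (8) yield
$$\mathbb EY\le CN\Big(R+\kappa+\frac{L\ln(1+4R)}R\Big)\le CN\kappa\sqrt L.\tag{9}$$

**Step 3: all monotone matchings at once.** Let $A$ be a monotone matching. Call $(i,j)\in A$ *regular* if, for every $s\ge1$, all partners of positions in $I_s(i)$ lie in $J_{s+\kappa}(j)$, and all partners of positions in $J_s(j)$ lie in $I_{s+\kappa}(i)$. Let $A^\circ$ be the set of regular pairs.

By monotonicity, each boundary between intervals of level $s+\kappa$ separates the partners of at most one interval of level $s$. Summing over boundaries, levels and both sequences gives
$$|A\setminus A^\circ|\le2LN2^{-\kappa}\le N/V.\tag{10}$$

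We expand
$$\langle Zx_i,y_j\rangle=\langle Zx_i^\ell,y_j^\ell\rangle+\sum_{|s-t|\le\kappa}\langle Z\delta_i^s,\eta_j^t\rangle+\sum_s\langle Z\delta_i^s,y_j^{s+\kappa}\rangle+\sum_t\langle Zx_i^{t+\kappa},\eta_j^t\rangle,$$
with $1\le s,t\le\ell$. We bound the sum of absolute values over $A^\circ$ for each of the four terms.

To do so, assign to every dyadic $I$ of level $s\ge1$ an interval $J(I)$ of level $s+\kappa$. If $I$ contains an $i$ with $(i,j)\in A^\circ$, take $J(I)=J_{s+\kappa}(j)$, which is unambiguous by regularity. Complete the assignment from the top down so that $I'\subseteq I$ implies $J(I')\subseteq J(I)$.

Abbreviate $m_{is}=m_{is}(J(I_s(i)))$, and choose any $j(i)\in J(I_1(i))$. Then
$$\sum_{i,s}m_{is}^2=\sum_iQ_{i,j(i)}\le Y.\tag{11}$$

*First term.* Its sum is at most $\sum_i\|\Pi'_{[N]}Zx_i^\ell\|$, which has expectation at most $N\sqrt{5R}$.

*Second term.* The vector $\eta_j^t$ lies in the range of $P'_{J_t(j)}$, so $|\langle Z\delta_i^s,\eta_j^t\rangle|\le m_{is}\|\eta_j^t\|$. By Cauchy–Schwarz, (6) and (11), the sum is at most $(2\kappa+1)\sqrt{NY}$.

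*Third term.* For all $i$, define $\Lambda_i^{\ell+1}=0$ and
$$\Lambda_i^s=\Pi'_{J(I_s(i))}\big(\Lambda_i^{s+1}+Z\delta_i^s\big).$$
Let $(i,j)$ be regular. The projection in this formula fixes $y_j^{s+\kappa}$. The projection for level $s+1$ fixes $\Lambda_i^{s+1}$ and maps $y_j^{s+\kappa}$ to $y_j^{s+1+\kappa}$. Hence
$$\langle\Lambda_i^s,y_j^{s+\kappa}\rangle=\langle\Lambda_i^{s+1},y_j^{s+1+\kappa}\rangle+\langle Z\delta_i^s,y_j^{s+\kappa}\rangle.$$
The third term therefore equals $\langle\Lambda_i^1,y_j^{1+\kappa}\rangle$, whose absolute value is at most $\|\Lambda_i^1\|$.

On an interval $I$ of level $s$, the vector $\Lambda_i^{s+1}$ is the image of $x_i^s$ under a linear map that does not depend on $i\in I$. By (6), the cross terms vanish when we expand the square and sum over $I$. So
$$\sum_{i\in I}\|\Lambda_i^s\|^2\le\sum_{i\in I}\|\Lambda_i^{s+1}\|^2+\sum_{i\in I}m_{is}^2.$$
By (11) we get $\sum_i\|\Lambda_i^1\|^2\le Y$, and the third term contributes at most $\sqrt{NY}$.

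*Fourth term.* This is the third term with the sequences exchanged and $Z$ transposed.

None of the four bounds depends on $A$. With (9), we conclude that
$$\mathbb E\max_A\sum_{(i,j)\in A^\circ}|\langle Zx_i,y_j\rangle|\le C\kappa^{3/2}L^{1/4}N.\tag{12}$$

**Step 4: from $Z$ to $G$.** Now let both sequences lie in the domain of $G$. The function $f(E)=\max_A\sum_{(i,j)\in A}|\langle Ex_i,y_j\rangle|$ is a seminorm on matrices.

Let $\tilde G$ be an independent copy of $G$. Then $G_{1,2}=(G\pm\tilde G)/\sqrt2$ are again independent copies, and $G^TG-\tilde G^T\tilde G=G_1^TG_2+G_2^TG_1$. Jensen's inequality gives
$$\mathbb Ef(G^TG-\mathrm{Id})\le2\,\mathbb E\max_A\sum_{(i,j)\in A}|\langle G_1x_i,G_2y_j\rangle|.$$

Put $v_j=G_2y_j/\max\{1,\|G_2y_j\|\}$. Then $\mathbb E\|G_2y_j-v_j\|^2\le\operatorname{Var}(\|G_2y_j\|^2)\le2/V$. By Cauchy–Schwarz, replacing $G_2y_j$ with $v_j$ changes the expected maximum by at most $N\sqrt{2/V}$. By Cauchy–Schwarz and (10), the irregular pairs then contribute at most $N/\sqrt V$.

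For the regular pairs, condition on $G_2$ and apply (12) to $(x_i)$ and $(v_j)$ with $Z=\sqrt V\,G_1$. Altogether,
$$\mathbb E\max_A\sum_{(i,j)\in A}\big|\langle Gx_i,Gy_j\rangle-\langle x_i,y_j\rangle\big|\le C\theta N,\qquad\theta=\Big(\frac{\kappa^3\sqrt L}V\Big)^{1/2}.\tag{13}$$

**Step 5: from inner products to edit costs.** We may assume $\theta\le1$, since a distance is at most the sum of the masses and $\mathbb E\|G\bar x\|\le\|\bar x\|$.

For unit vectors, put $e(u,v)=|\langle Gu,Gv\rangle-\langle u,v\rangle|$. Consider labels $pu$ and $qv$ with $p\ge q\ge0$, where $q=0$ covers deletions and insertions. Applying $G$ changes their squared distance by at most
$$\Delta=p^2e(u,u)+q^2e(v,v)+2pq\,e(u,v).$$
If $p\le2q$, we bound the change in distance by $\sqrt\Delta$. Otherwise the original distance is at least $p/2$, and the change is at most $2\Delta/p$. With $h(t)=t+\sqrt t$, both cases give the bound
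$$4\big[p\,h(e(u,u))+q\,h(e(v,v))+\min\{p,q\}\,h(e(u,v))\big].\tag{14}$$

Write the labels of the two trees, in pre-order, as $p_iu_i$ and $q_jv_j$. Let $n_t$ count the labels of norm greater than $t$. We apply (13) to the directions of these labels, padded with zeros to a common length $N\le2n_t$. Integrating over $t$ gives
$$\mathbb E\max_A\sum_{(i,j)\in A}\min\{p_i,q_j\}\,e(u_i,v_j)\le C\theta\int_0^\infty n_t\,dt=C\theta(\|\bar x\|+\|\bar y\|).$$

Moreover, $\mathbb E\,e(u,u)\le\sqrt{2/V}\le C\theta$ and $h(t)\le\sqrt\theta+2t/\sqrt\theta$. Summing (14) over the edits of a mapping shows that the largest change in the cost of any mapping has expectation at most $C\sqrt\theta(\|\bar x\|+\|\bar y\|)$. The same bound then holds for the change in the minimum cost. ∎

**Remark:** Several tools in this proof are borrowed. Step 1 combines the repeated spectral truncation used in matrix sketching (Liberty 2013) with the trace-exponential potential of Ahlswede and Winter (2002). The expansion in Step 3 is modeled on paraproducts in harmonic analysis, and Step 4 is standard Gaussian decoupling. Projections below the Johnson–Lindenstrauss dimension were known for other objectives, notably clustering (Makarychev, Makarychev and Razenshteyn 2019). We know of no such result for edit distances.

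For fixed accuracy, Theorems 3 and 4 place the optimal dimension at $(\log n)^{1/2+o(1)}$ and leave a factor $(\log\log n)^4$ between the bounds. The errors in Theorems 2 and 4 are additive, whereas the Johnson–Lindenstrauss bound is multiplicative. Our lower bounds apply to both kinds of error. We do not settle whether $o(\log n)$ dimensions can give multiplicative accuracy for trees whose distance is much smaller than their mass.

## References

- Ahlswede, R. and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48.
- Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics* 273.
- Best, A. and Y. Peres (2025). Substitution dynamical systems are loosely Kronecker. arXiv:2501.00440.
- Bhattacharya, S., S. Dey, E. Goldenberg and M. Koucký (2024). Many flavors of edit distance. arXiv:2410.09877.
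- Driemel, A. and A. Krivošija (2018). Probabilistic embeddings of the Fréchet distance. *WAOA*.
- Ebbens, M., J. Lu and A. Munteanu (2026). Dimension reduction for curves: simplified and generalized. arXiv:2607.03112.
- Johnson, W. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.
- Larsen, K. G. and J. Nelson (2017). Optimality of the Johnson–Lindenstrauss lemma. *FOCS*.
- Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.
- Makarychev, K., Y. Makarychev and I. Razenshteyn (2019). Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*.
- Paaßen, B. (2018). Tree edit distance learning via adaptive symbol embeddings: supplementary materials and results. arXiv:1805.07123.
- Paaßen, B., C. Gallicchio, A. Micheli and B. Hammer (2018). Tree edit distance learning via adaptive symbol embeddings. *ICML*. arXiv:1806.05009.
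- Psarros, I. and D. Rohde (2022). Random projections for curves in high dimensions. arXiv:2207.07442.
- Zhang, K. and D. Shasha (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing* 18.
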